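# Near-Optimal Average Age of Information under General Interference Constraints and Heavy Contention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talak, Karaman and Modiano showed that, under general interference constraints, a stationary scheduling policy keeps the average age of information within a factor of two of the optimum. We replace the factor two by $1+\epsilon$, at the cost of an additive term $O(\epsilon^{-2}\ln(d/\epsilon))A^0$. Here $A^0$ is the age the network would have without interference, and $d$ is at most the largest number of capacity constraints that involve one link. The bound holds for every interference model, all link weights, and all success probabilities of independent memoryless channels. The ratio to the optimum therefore tends to one whenever the optimal age is large compared with $A^0\ln 2d$. Single-hop interference has $d\le2$ on every graph. We prove the same limit for FIFO-buffered sources whose periodic updates have freely chosen periods and phases. Finally, we give a polynomial-time approximation scheme, with no additive term, for active sources in cellular networks with local interference, bounded cell density, and success probabilities bounded away from zero.

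## I. Introduction

Many networked systems act on the latest status report they hold. A vehicle steers by the last known positions of its neighbors, and a plant controller by its last sensor readings. Age of information (AoI), the time since the newest delivered update was generated, measures how stale such a report is [2]. In a wireless network, a main obstacle to low age is that interfering links must take turns.

Talak, Karaman and Modiano [1] studied this problem for unreliable links and an arbitrary collection of feasible activation sets. For *active sources*, which always have a fresh update, they found a stationary policy $\pi_C$ that attains the optimal peak age $A^{\mathrm p*}$. Its average age satisfies

$$A^{\mathrm{ave}}(\pi_C)=A^{\mathrm p*}\le 2A^{\mathrm{ave}*}-1, \tag{1}$$

where $A^{\mathrm{ave}*}$ is the optimal average age. For *buffered sources*, whose updates wait in a FIFO queue, they obtained a factor of about $4.51$ with periodic updates.

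The factor two arises because a stationary policy leaves geometric gaps between deliveries. Evenly spaced deliveries at the same rate would roughly halve the age. But interfering links cannot be spaced independently, and channel errors force retransmissions at unpredictable times and on very different time scales.

We show that nearly even spacing is possible for all links at once. Two parameters govern the result. The *contention* $\Lambda$ is the factor by which interference inflates the optimal peak age. The *constraint degree* $d$ counts the capacity constraints that involve one link.

For active sources, we give a policy whose average age is at most

$$(1+\epsilon)A^{\mathrm{ave}*}+O\big(\epsilon^{-2}\ln(d/\epsilon)\big)A^0,\qquad 0<\epsilon\le\tfrac12,$$

where $A^0$ is the age without interference. Choosing between this policy and $\pi_C$ gives a ratio of at most

$$\min\Big\{1+O\Big(\big(\tfrac{\ln(2d\Lambda)}{\Lambda}\big)^{1/3}\Big),\ \ 2-\Omega\big(\tfrac1{\ln^2 2d}\big)\Big\}$$

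in every network. The constants are large, so the gain over (1) is substantial only under heavy contention, meaning $\Lambda\gg\ln 2d$.

For buffered sources with periodic updates of chosen periods and phases, the ratio also tends to one as $\Lambda/\ln 2d\to\infty$. In this regime an uncontrollable FIFO queue costs asymptotically nothing.

For active sources in cellular networks with local interference, we achieve the factor $1+\epsilon$ at every level of contention. The running time is polynomial once $\epsilon$, the cell density and a lower bound on the success probabilities are fixed.

### A. Literature Survey

Performance guarantees for randomized, Max-Weight and index policies in broadcast networks were given in [3]. For general interference, an age-based policy with factor four appears in [4]. The recent work [5] treats multi-cell networks with variable transmission times and obtains factors of at least two. To our knowledge, (1) is the best published guarantee for general interference.

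Asymptotic optimality is known for a single shared resource. Examples are round robin in large uplinks [7], and Whittle's index policy with finitely many user classes, truncated ages and a recurrence assumption [6]. Our bounds allow overlapping constraints, need no class structure, and hold in finite networks.

Several of our tools have precedents. Frames and Chernoff bounds give logarithmic delay in switches [8], and queue sizes were bounded in terms of the number of capacity constraints in [9]. Random initial offsets are a classical device in packet routing [10]. Keeping a simulated copy of each link on its ideal trajectory resembles the virtual-advice method for restless bandits [11]. Withholding service from members of violated constraints is standard in contention resolution [12]. Section V uses the shifting technique [13], and graph partitioning was applied to throughput in [14].

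Our main technical step is Lemma 3. It gives concentration of the load however the scheduler correlates the links, and however widely their time scales differ.

### B. Organization

Section II gives the model. Sections III and IV treat active and buffered sources. Section V gives the approximation scheme, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

We use the model of [1]. Time is slotted, and $E$ is a finite set of links. The collection $\mathcal A$ of feasible activation sets contains all singletons and is closed under taking subsets. A transmission on link $e$ succeeds with a known probability $\gamma_e\in(0,1]$, independently across links and slots.

The age $A_e(t)$ is $t$ minus the generation time of the newest update delivered before slot $t$. We set $A_e(1)=1$, as if a fresh update had been delivered in slot $0$. For an active source, $A_e(t)$ is the time since the last successful transmission. A buffered source has a FIFO queue, initially empty.

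### A. Scheduling Policies

In each slot a policy activates a set in $\mathcal A$. It may use randomness and past channel states, but not the current channel state. For weights $w_e>0$ summing to one, let

$$A^{\mathrm{ave}}(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{e\in E}w_e\,\mathbb E[A_e(t)].$$

The expectation includes the policy's own randomness. Let $A^{\mathrm{ave}*}$ be the infimum over all policies with active sources.

Let $\mathcal F$ be the convex hull of the incidence vectors $\mathbf 1_m$, $m\in\mathcal A$. Every point of $\mathcal F$ is the vector of marginals of some random feasible set. By [1, Theorem 1], the optimal peak age is

$$A^{\mathrm p*}=\min_{\mathbf f\in\mathcal F}\sum_e\frac{w_e}{\gamma_ef_e}.$$

Let $\mathbf f^*$ be the minimizer. The policy $\pi_C$ draws a set with marginals $\mathbf f^*$ independently in each slot. Define

$$A^0=\sum_e\frac{w_e}{\gamma_e},\qquad \Lambda=\frac{A^{\mathrm p*}}{A^0}\ge1 .$$

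### B. Constraint Degree

**Definition 1.** A nonnegative matrix $C$, with columns indexed by $E$, *describes* the network if

1. $C\mathbf 1_m\le\mathbf 1$ for every $m\in\mathcal A$, and
2. every $\mathbf x\ge0$ with $\|C\mathbf x\|_\infty+2\|\mathbf x\|_\infty\le1$ lies in $\mathcal F$.

The *constraint degree* is the least $d\ge1$ such that some describing matrix has at most $d$ nonzero entries in each column.

We fix such a matrix. Its entries are at most one, since singletons are feasible. Every network has a describing matrix: take the facets of $\mathcal F$ other than the nonnegativity constraints. Often far fewer rows suffice. See [15] for the polyhedral facts used below.

*Example 1 (single-hop interference).* The feasible sets are the matchings of a graph with at most two links per pair of nodes. The node-link incidence matrix describes the network, so $d\le2$. To check condition 2, put $\xi=2\|\mathbf x\|_\infty$. The links inside a set of $s$ nodes have total value at most

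$$\tfrac12\min\{s(1-\xi),\,s(s-1)\xi\}\le\tfrac12(s-1),$$

so Edmonds' odd-set inequalities hold. With equal weights and channels, $\Lambda$ is at least the average node degree.

*Example 2 ($K$-link activation).* If any $K$ links may be active together, one row with entries $1/K$ gives $d=1$.

*Example 3 (conflict graphs).* For a perfect conflict graph, the maximal cliques describe the network. In particular, interval and chordal conflict graphs have $d\le|E|$.

## III. Minimizing Age with Active Sources

We start with a single-link lower bound of the kind used in [1], [3].

> **Lemma 1.** Take any policy and any horizons $T_n\to\infty$ along which the expected activation frequencies converge, say to $\mathbf f\in\mathcal F$. Then, for each link,
> $$\liminf_n\frac1{T_n}\sum_{t\le T_n}\mathbb E[A_e(t)]\ge\frac{1+f_e^2}{2\gamma_ef_e}.$$
> Consequently, $A^{\mathrm{ave}*}\ge\frac12(1+\Lambda^{-2})A^{\mathrm p*}$.

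*Proof:* See Appendix A. ∎

Our target is therefore an age of about $1/(2\gamma_ef_e)$ on each link.

### A. The Frame Policy $\pi_F$

Fix $\mathbf f\in\mathcal F$ with positive entries, an integer $r\ge8$, and $\delta=1/r$. Set

$$k=\Big\lceil\delta^{-2}\ln\frac d{\delta^{10}}\Big\rceil,\qquad \beta_e=\frac{(1-\delta)\gamma_e}{k},\qquad D_e=\Big\lceil\frac1{(1-4\delta)\gamma_ef_e}\Big\rceil. \tag{2}$$

Each link draws an independent phase $\phi_e$, uniform on $\{1,\dots,D_e\}$. Its *frames* have length $D_e$ and begin in the slots congruent to $\phi_e$ modulo $D_e$. Let $i_e(t)\in\{0,\dots,D_e-1\}$ be the position of slot $t$ in its frame.

A link becomes *pending* at the start of each frame from slot $\phi_e$ on, and remains so until it is *cleared*. Let $Y_e(t)$ indicate that $e$ is pending at the start of slot $t$.

> **Frame policy.** In slot $t$:
> 1. Call row $j$ *overloaded* if $\sum_eC_{je}Y_e(t)>(1-\delta)k$. Link $e$ is *blocked* if $C_{je}>0$ for some overloaded row $j$.
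> 2. With probability $\delta$, declare a *reserve slot* and activate a fresh random set with marginals $\mathbf f$. Otherwise, activate a random feasible set that contains each unblocked pending link with probability $1/k$, and no other link.
> 3. An unblocked pending link is cleared if it transmits successfully in a non-reserve slot. This is a *true* clearance.
> 4. A blocked pending link is cleared with probability $\beta_e$, by an independent coin. This is a *false* clearance.

Step 2 is possible by Definition 1, because its vector of marginals $\mathbf x$ has $\|C\mathbf x\|_\infty\le1-\delta$ and $\|\mathbf x\|_\infty\le1/k\le\delta/2$. Each slot takes polynomial time when $C$ is explicit and a maximum-weight feasible set can be found in polynomial time [15], as in Examples 1 and 2.

False clearances prevent congestion from building on itself. Let $\mathcal H(t)$ consist of the phases and everything before slot $t$. Conditionally on $\mathcal H(t)$, two properties hold.

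- **(P1)** Each pending link is cleared with probability exactly $\beta_e$.
- **(P2)** The truly cleared links form a feasible set. The false clearances are independent of this set and of each other.

By (P1), clearances are almost evenly spaced. Let $\tilde A_e(t)$ be the time since the last clearance before $t$, counting slot $0$ as a true clearance.

> **Lemma 2.** For all $e$ and $t$, $\ \mathbb E[\tilde A_e(t)]\le\frac{D_e-1}2+\frac1{\beta_e}$.

*Proof:* Drop the subscript and condition on the phases, with $i=i_e(t)$. If $Y(t)=0$, then $\tilde A(t)\le i$. If $Y(t)=1$, then $\tilde A(t)=i+\tilde A(t-i)$.

Whatever the past, a full frame has no clearance with probability $q=(1-\beta)^D$. Hence $\mathbb E[\tilde A(t-i)]\le D/(1-q)$ when $t-i\ge1$. Given $\mathcal H(t-i)$, the event $Y(t)=1$ has probability $(1-\beta)^i$. Averaging $i+(1-\beta)^iD/(1-q)$ over the uniform position $i$ gives the claim. ∎

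It remains to show that blocking is rare. The variables $Y_e(t)$ are dependent, because Step 2 may correlate the links arbitrarily. Property (P2) substitutes for independence: in one slot, true clearances change the load of any row by at most one.

> **Lemma 3.** Assume (P1) and (P2), and put $c=(1-\exp(-\delta))/\delta$. For a row $j$, a set $S\subseteq E$ and a slot $t$, let
> $$L=\sum_{e\in S}C_{je}Y_e(t),\qquad \bar L=\sum_{e\in S}C_{je}(1-c\beta_e)^{i_e(t)}.$$
> (a) If $t_0=1$, or if $1\le t_0\le t-i_e(t)$ for all $e\in S$, then
> $$\mathbb E[\exp(\delta L)\mid\mathcal H(t_0)]\le\exp(\delta\bar L).$$
> (b) For any link $e'$,
> $$\mathbb E[\exp(\delta\bar L)\mid\phi_{e'}]\le\exp\Big(\delta+\delta\exp(\delta)\sum_{e\in S}\frac{C_{je}}{\beta_eD_e}\Big).$$

*Proof:* Part (a) uses an exponential supermartingale, and part (b) the independence of the phases. See Appendix B. ∎

We can now state the main result.

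> **Theorem 1.** In every network with active sources, $\pi_F$ satisfies, for every link and every slot,
> $$\mathbb E[A_e(t)]\le\frac{1+10\delta}{2\gamma_ef_e}+\frac{2k}{\gamma_e}. \tag{3}$$
> In particular, for $\mathbf f=\mathbf f^*$,
> $$A^{\mathrm{ave}}(\pi_F)\le(1+10\delta)\frac{A^{\mathrm p*}}2+2kA^0\le(1+10\delta)A^{\mathrm{ave}*}+2kA^0. \tag{4}$$

*Proof:* The age is at most $\tilde A_e(t)$ unless the last clearance was false. That event is rare by Lemma 3, and the reserve slots limit its cost. See Appendix C. ∎

### B. Factor of Optimality

> **Corollary 1.** There are absolute constants $c_1,c_2>0$ such that, in every network with active sources, either $\pi_C$ or $\pi_F$ with a suitable $\delta$ satisfies
> $$\frac{A^{\mathrm{ave}}(\pi)}{A^{\mathrm{ave}*}}\le\min\Big\{1+c_1\Big(\frac{\ln(2d\Lambda)}\Lambda\Big)^{1/3},\ 2-\frac{c_2}{\ln^22d}\Big\}.$$
> The choice depends only on $d$ and $\Lambda$.

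*Proof:* By Lemma 1 and (4), the ratio of $\pi_F$ is at most $1+10\delta+4k/\Lambda$. The ratio of $\pi_C$ is at most $2/(1+\Lambda^{-2})\le2-\Lambda^{-2}$. Choose the policy and the $\delta$ with the smallest bound.

Let $x=(\ln(2d\Lambda)/\Lambda)^{1/3}$. If $x>1/8$, then $\pi_C$ has ratio at most $1+8x$. Otherwise take $r=\lfloor1/x\rfloor$. Then $x\le\delta\le2x$ and $r\le2\Lambda$, so $k=O(x\Lambda)$. This proves the first bound.

For the second, take $\delta=1/20$, so that $k=O(\ln2d)$. If $\Lambda\ge16k$, then $\pi_F$ has ratio at most $7/4$. Otherwise $\pi_C$ has ratio at most $2-(16k)^{-2}$. ∎

The next example shows that no policy can approach $A^{\mathrm p*}/2$ in general unless $\Lambda$ is large compared with $\ln d$.

> **Proposition 1.** For each $n$ there is a network with $\Lambda=n$, $d\le2^{n-1}$ and $A^{\mathrm{ave}*}\ge\frac{10}9\cdot\frac{A^{\mathrm p*}}2$.

*Proof:* Take $n$ disjoint pairs of links, with equal weights and $\gamma_e=1/2$. A set is feasible if it lies within one pair. Then $A^{\mathrm p*}=2n$ and $A^0=2$. The rows that select one link from each pair describe the network.

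Let $X$ count the links with a delivery in a given window of $s$ slots. Clearly $\mathbb E[X]\le s$. Give a pair potential $2/3$, $1$ or $2$ when zero, one or two of its links have had a delivery so far in the window. One slot raises the expected total potential by at most $1/2$, so $\mathbb E[X]\le2n/3+s/2$. For $t>3n$, summing tail probabilities gives

$$\sum_ew_e\mathbb E[A_e(t)]\ge\int_0^{8n/3}\max\Big\{1-\frac s{2n},\ \frac23-\frac s{4n}\Big\}\,ds=\frac{10n}9.\qquad∎$$

Thus, for fixed $\delta<1/90$, the additive term in the first inequality of (4) must grow at least like $A^0\ln d$.

## IV. Minimizing Age with Buffered Sources

Now each source generates updates periodically, with a period and phase fixed at the outset, and no update can be discarded. Rare blocking is no longer enough, because one long blocked stretch creates a backlog that delays later updates.

We make three changes to $\pi_F$. Frame lengths are rounded into $r$ families, within each of which the shorter lengths divide the longer ones. A link can be blocked only by links of its own family whose frames are no longer than its own. The few links with unfavorable phases generate updates more slowly and use only reserve slots.

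> **Theorem 2.** Let $\mathbf f$, $r$ and $\delta$ be as in Section III, and let $k=\lceil\delta^{-3}\ln(d/\delta^{11})\rceil$. In every network with buffered sources, there are randomly chosen periods and phases, and a scheduling policy, such that for every link
> $$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E[A_e(t)]\le\frac{1+23\delta}{2\gamma_ef_e}+\frac{3k\ln r}{\gamma_e}.$$
> For $\mathbf f=\mathbf f^*$, the average age is at most $(1+23\delta)A^{\mathrm{ave}*}+3k(\ln r)A^0$.

*Proof:* See Appendix D. ∎

No buffered system has average age below $A^{\mathrm{ave}*}$, since active sources can imitate its transmissions with fresher packets. The ratio to the buffered optimum is therefore at most $1+23\delta+6k(\ln r)/\Lambda$. With $\delta$ decreasing slowly, this tends to one as $\Lambda/\ln2d\to\infty$.

## V. An Approximation Scheme for Cellular Networks

We now remove the additive term when interference is geographically local.

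**Definition 2.** In a *cellular network of density $\nu$*, the links are partitioned into cells located at points of the plane. Each square of the unit grid contains at most $\nu$ cells. A set of links is feasible if and only if it has at most one link per cell and its set of cells belongs to a family $\mathcal B$. We require that:

1. $\mathcal B$ contains the singletons, is closed under subsets, and has a polynomial-time membership test;
2. the union of two members of $\mathcal B$ at distance greater than one is in $\mathcal B$.

The number of cells and the number of links per cell are unrestricted.

> **Theorem 3.** Fix $\epsilon>0$, $\nu$ and $\gamma_{\min}>0$. Consider cellular networks of density $\nu$ with active sources and all $\gamma_e\ge\gamma_{\min}$. A policy with
> $$A^{\mathrm{ave}}(\pi)\le(1+\epsilon)A^{\mathrm{ave}*}$$
> can be computed, and executed in each slot, with polynomially many arithmetic operations and random draws.

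*Proof:* We cut the plane into blocks of bounded size. In each block, a convex program of constant size schedules the few dominant links and grants slots to the rest. The remaining links face heavy contention, so Theorem 1 applies to them. See Appendix E. ∎

Taking each link as its own cell covers $k$-hop and protocol interference whenever the interference range and the density of links are bounded.

## VI. Conclusion

Under general interference constraints, the factor two of [1] can be replaced by $1+\epsilon$ plus an additive term that is logarithmic in the constraint degree. This gives asymptotically optimal average age under heavy contention, for both active and periodic buffered sources. For active sources in cellular networks of bounded density, with success probabilities bounded away from zero, the additive term can be removed. We have not determined the best exponent in Corollary 1, or whether Theorem 3 holds uniformly in $\gamma_{\min}$.

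## Appendix

### A. Proof of Lemma 1

Fix a link and drop its subscript. Pass to a subsequence that attains the lower limit and along which

$$u(s)=\lim_n\frac1{T_n}\sum_{t\le T_n}\mathbf P[A(t)>s]$$

exists for every integer $s\ge0$. By Fatou's lemma, the lower limit is at least $\sum_su(s)$. We may assume this sum is finite, so $u$ decreases from $u(0)=1$ to $0$.

An age of exactly $s+1$ requires a delivery $s+1$ slots earlier, so $u(s)-u(s+1)\le\gamma f$. In particular $f>0$. Each slot has no delivery with conditional probability at least $1-\gamma$, so $u(s)-u(s+1)\le\gamma u(s)$. Together these give

$$u(s)\ge\frac1\gamma\max\Big\{\frac{u(s)}f,1\Big\}\big(u(s)-u(s+1)\big)\ge\frac1\gamma\int_{u(s+1)}^{u(s)}\max\Big\{\frac vf,1\Big\}\,dv.$$

Summing over $s$ yields $(1+f^2)/(2\gamma f)$.

For the last claim, suitable horizons exist because $\mathcal F$ is compact. Put $P=\sum_ew_e/(\gamma_ef_e)\ge A^{\mathrm p*}$. By Cauchy–Schwarz, $\sum_ew_ef_e/\gamma_e\ge(A^0)^2/P$. Hence $A^{\mathrm{ave}}(\pi)\ge\frac12(P+(A^0)^2/P)$, and this expression is increasing for $P\ge A^0$. ∎

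### B. Proof of Lemma 3

(a) For $t_0\le u\le t$, define

$$Z_e(u)=\begin{cases}(1-c\beta_e)^{i_e(t)},&u<t-i_e(t),\\(1-c\beta_e)^{t-u}\,Y_e(u),&u\ge t-i_e(t),\end{cases}\qquad Z(u)=\delta\sum_{e\in S}C_{je}Z_e(u).$$

Then $Z(t)=\delta L$ and $Z(t_0)\le\delta\bar L$. For $t_0=1$, the latter uses $Y_e(1)=0$ when the current frame began before slot $1$.

Fix $u<t$, and let $V_e$ indicate a clearance of $e$ in slot $u$. If $u<t-i_e(t)$, then $Z_e(u+1)\le Z_e(u)$. For the other links of $S$, we have $Y_e(u+1)=Y_e(u)-V_e$. Summing over those links,

$$Z(u+1)-Z(u)\le\sum_e\theta_e\big(c\beta_eY_e(u)-V_e\big),\qquad\theta_e=\delta C_{je}(1-c\beta_e)^{t-u-1}.$$

By convexity, any random variable $X\in[0,\delta]$ satisfies

$$\mathbb E[\exp(-X)]\le1-c\,\mathbb E[X]\le\exp(-c\,\mathbb E[X]).$$

By (P2) and Definition 1, the true clearances together contribute at most $\delta$ to $\sum_e\theta_eV_e$. Each blocked link contributes a further, conditionally independent term in $[0,\delta]$. Applying the last inequality to each of these terms and using (P1),

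$$\mathbb E\Big[\exp\Big(-\sum_e\theta_eV_e\Big)\Bigm|\mathcal H(u)\Big]\le\exp\Big(-c\sum_e\theta_e\beta_eY_e(u)\Big).$$

Thus $\exp(Z(u))$ is a supermartingale, which proves (a).

(b) The positions $i_e(t)$ are independent and uniform, and $\mathbb E[(1-c\beta_e)^{i_e(t)}]\le1/(c\beta_eD_e)$. Link $e'$ contributes a factor of at most $\exp(\delta)$. For every other link, use $\exp(\delta x)\le1+(\exp(\delta)-1)x$ on $[0,1]$, together with $(\exp(\delta)-1)/c=\delta\exp(\delta)$. ∎

### C. Proof of Theorem 1

Since $C\mathbf f\le\mathbf 1$ and $\exp(\delta)\le1/(1-\delta)$, every row satisfies

$$\exp(\delta)\sum_e\frac{C_{je}}{\beta_eD_e}\le\frac{1-4\delta}{(1-\delta)^2}\,k\le(1-2\delta)k. \tag{5}$$

Fix a link $e$ and drop its subscript. Apply Lemma 3, with $S=E$ and $t_0=1$, to the at most $d$ rows containing $e$. By Markov's inequality, (5) and (2), for every slot $u$ and position $i$,

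$$\mathbf P[e\text{ blocked in slot }u\mid i_e(u)=i]\le\eta:=d\exp(\delta-\delta^2k)\le\delta^8/36 .$$

Under the same conditioning, $e$ is pending with probability at most $(1-\beta)^i$. By Cauchy–Schwarz, a false clearance in slot $u$ has conditional probability at most $\beta(1-\beta)^{i/2}\sqrt\eta$.

After a clearance at position $i$, the time $G_i$ to the next clearance is $D-1-i$ plus a geometric variable of mean $1/\beta$. By (P1), this holds regardless of the past. Let $F$ be the event that the last clearance before $t$ was false. Summing over the slot of that clearance,

$$\begin{aligned}\mathbf P[F]&\le\frac{\sqrt\eta}D\sum_{i<D}\beta(1-\beta)^{i/2}\sum_{u<t}\mathbf P[G_i\ge t-u]\\&\le\sqrt\eta\,\min\{\beta D,2\}\Big(1+\frac1{\beta D}\Big)\le3\sqrt\eta\le\frac{\delta^4}2 .\end{aligned}$$

Here we used $1-\sqrt{1-\beta}\ge\beta/2$ and $\mathbb E[G_i]\le D+1/\beta$.

Let $\hat A(t)$ be the time since the last success in a reserve slot, or since slot $0$ if there was none. These successes form a Bernoulli process of rate $\delta\gamma f$, so $\mathbb E[\hat A(t)^2]\le2/(\delta\gamma f)^2$. Moreover, $A(t)\le\tilde A(t)+\mathbb I_F\hat A(t)$. Lemma 2 and Cauchy–Schwarz now give

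$$\mathbb E[A(t)]\le\frac1{2(1-4\delta)\gamma f}+\frac k{(1-\delta)\gamma}+\frac\delta{\gamma f}.$$

Since $1/(1-4\delta)\le1+8\delta$, this proves (3). Weighted summation and Lemma 1 give (4). ∎

### D. Proof of Theorem 2

*Frames and budgets.* Let $\beta_e=(1-\delta)\gamma_e/k$, with the $k$ of Theorem 2. Let $D_e$ be the least number of the form $a2^\ell$, with integers $r\le a<2r$ and $\ell\ge0$, that is at least

$$\max\Big\{\frac1{(1-4\delta)\gamma_ef_e},\ \frac{3\ln r}{\beta_e}\Big\}. \tag{6}$$

Then $D_e$ is at most $1+\delta$ times (6), and (5) still holds. Draw the phases as before.

Let $E_a$ be the family of links with a given $a$. For $e\in E_a$, let $S_e=\{e'\in E_a:D_{e'}\le D_e\}$. Every frame length in $S_e$ divides $D_e$. Define the budgets

$$b_{ja}=\exp(\delta)\sum_{e\in E_a}\frac{C_{je}}{\beta_eD_e}+\delta^2k .$$

There are $r$ families, so (5) gives $\sum_ab_{ja}\le(1-\delta)k$.

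*Good and bad links.* For $e\in E_a$ and a slot $t$ with $i_e(t)=i$, put

$$\psi_e(i)=\sum_{j:\,C_{je}>0}\exp\Big(\delta\sum_{e'\in S_e}C_{je'}(1-c\beta_{e'})^{i_{e'}(t)}-\delta b_{ja}\Big).$$

By divisibility, this depends only on $i$ and the phases. Lemma 3(b) gives $\mathbb E[\psi_e(i)]\le d\exp(\delta-\delta^3k)\le\delta^{10}/4$. Therefore

$$\mu_e=\sum_{i<D_e}\beta_e(1-\beta_e)^{i/2}\sqrt{\psi_e(i)}$$

has mean at most $\delta^5$. Call $e$ *bad* if $\mu_e>\delta^3$, and *good* otherwise. A link is bad with probability at most $\delta^2$.

*The policy.* Run Steps 2–4 of $\pi_F$ with the following rules. An activated link with an empty queue sends a dummy packet.

- A good link $e\in E_a$ generates an update at the start of each frame. It is blocked when $\sum_{e'\in S_e}C_{je'}Y_{e'}(t)>b_{ja}$ for some row with $C_{je}>0$.
- A bad link is always blocked. It generates updates with period $\lceil2/(\delta\gamma_ef_e)\rceil$.

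To check feasibility, fix a row and a family. Among the unblocked pending links in both, take one, $e$, with the longest frame. All the others lie in $S_e$, so their total load, including $e$, is at most $b_{ja}$. Summing over families shows that Step 2 is possible. Properties (P1) and (P2) are unchanged.

*Backlog of a good link.* Condition on the phases, fix a good link and drop its subscript. Let $t_n$ be the first slot of its $n$th frame, and put $t_0=1$. Let $M_n$ indicate that frame $n$ has no true clearance. Let $W_n$ indicate that it has a success in a reserve slot.

Throughout frame $n\ge2$, the current frames of all links in $S_e$ began after $t_{n-1}$. So, for every $n\ge1$, Lemma 3(a) bounds the probability of blocking at position $i$, given $\mathcal H(t_{n-1})$, by $\psi_e(i)$. Cauchy–Schwarz, as in Appendix C, and (6) give

$$\mathbf P[M_n=1\mid\mathcal H(t_{n-1})]\le(1-\beta)^D+\mu_e\le2\delta^3 .$$

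Since $\gamma fD\ge1$, we also have $\mathbf P[W_n=1\mid\mathcal H(t_{n-1})]\ge1-\exp(-\delta)\ge0.9\delta$.

The queue length $B_n$ at the end of frame $n$ satisfies $B_n\le(B_{n-1}+M_n-W_n)^+$, with $B_0=0$. Define

$$B'_n=(B'_{n-2}+M_n-W_n)^+,\qquad B'_{-1}=B'_0=0 .$$

By induction, $B_n\le B'_n+B'_{n-1}$. The history $\mathcal H(t_{n-1})$ determines $B'_{n-2}$. Given this history, $M_n-W_n$ equals $1$ with probability at most $p=2\delta^3$, and equals $-1$ with probability at least $q=0.8\delta$.

Along each parity, $B'_n$ is thus stochastically dominated by the stationary reflected walk with up and down probabilities $p$ and $q$. That walk has mean $p/(q-p)\le3\delta^2$. Hence $\mathbb E[B_n]\le6\delta^2$.

*Age of a good link.* At the start of a slot $t$ in frame $n$, the queue holds at most $B_{n-1}+Y(t)+M_n$ packets. Under FIFO service,

$$A(t)\le i_e(t)+D\big(B_{n-1}+Y(t)+M_n\big).$$

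Averaged over the frame, the expected age is at most

$$\frac D2+D(6\delta^2+2\delta^3)+\frac1\beta\le(1+2\delta)\frac D2+\frac1\beta .$$

*Age of a bad link.* A bad link is a D/Ber/1 queue with service rate $\lambda=\delta\gamma f$ and load $\rho\in[1/3,1/2]$. By [1, Lemma 4], its average age is at most $\lambda^{-1}\big(\frac1{2\rho}+\frac1\sigma\big)+\frac12$, where $\sigma\in(0,1)$ solves $\sigma=1-\exp(-\sigma/\rho)$. Here $\sigma\ge3/4$, so the age is at most $4/\lambda$.

Averaging over the finitely many phase vectors, the average age of the link is at most

$$\frac{(1+2\delta)(1+\delta)}2\Big(\frac{1+8\delta}{\gamma f}+\frac{3\ln r}\beta\Big)+\frac1\beta+\frac{4\delta}{\gamma f}\le\frac{1+23\delta}{2\gamma f}+\frac{3k\ln r}\gamma,$$

where we used $r\ge8$. Lemma 1 gives the weighted statement. ∎

### E. Proof of Theorem 3

Let $\delta=1/r$ with $r\ge8$, and take $k$ from (2) with $d=1$. Put $\chi=4\nu$ and $\alpha=\delta^2/\chi$. For links $e$ and cells $g$, define

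$$s_e=\sqrt{w_e/\gamma_e},\qquad S_g=\sum_{e\in g}s_e,\qquad Q=\sum_gS_g^2 .$$

The frequencies within a cell sum to at most one. Cauchy–Schwarz and Lemma 1 therefore give $Q\le A^{\mathrm p*}\le2A^{\mathrm{ave}*}$. Call $s_eS_g$ the *mass* of $e\in g$. The total mass is $Q$.

*Step 1: Reserve slots.* Color each cell by the parities of the coordinates of its grid square and by its index within that square. This uses $\chi$ colors, and each color class lies in $\mathcal B$.

Every $r$th slot is a reserve slot. In it, choose a uniform color, and in each cell $g$ of that color activate one link, choosing $e$ with probability $s_e/S_g$. The time $\hat A_e(t)$ since the last reserve success satisfies

$$\mathbb E[\hat A_e(t)]\le\tau_e:=\frac{\chi S_g}{\delta\gamma_es_e},\qquad w_e\tau_e=\frac\chi\delta\,s_eS_g. \tag{7}$$

Hence any links of total mass at most $\alpha Q$ contribute at most $\delta Q$ to the average age. All other slots are *main slots*. Decisions in main slots ignore the outcomes of reserve slots.

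*Step 2: Discarding links.* Put

$$T_0=\frac{2\chi}{\delta^2\alpha\gamma_{\min}},\qquad\kappa=\frac{\alpha\delta}{6k+4T_0/\delta}.$$

We leave three sets of links, each of mass at most $\alpha Q$, to the reserve slots alone.

1. Let $M=2/\alpha$. For a suitable residue $h$, discard the grid squares having a coordinate congruent to $h$ modulo $M$. Averaging over $h$ gives the mass bound. The remaining cells form *blocks* of at most $\nu M^2$ cells, at mutual distance greater than one.
2. For a suitable $\sigma\in\{1,\kappa,\dots,\kappa^{1/\alpha-1}\}$, discard the links with $\kappa\sigma<s_e/S_g\le\sigma$. These ranges are disjoint, so one meets the mass bound. Call a remaining link *heavy* if $s_e/S_g>\sigma$, and *light* otherwise.
3. Let $L_g$ be the sum of $s_e$ over the light links of $g$. Discard those links if $L_g<\alpha S_g$.

Let $\tau=\chi/(\delta\gamma_{\min}\sigma)$, which bounds $\tau_e$ for every heavy link, and let $T=\lceil\tau/(\delta\alpha)\rceil$. Then $T\sigma\le T_0$. Every cell that retains light links satisfies

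$$\Big(3k+\frac{2T}\delta\Big)\sum_{e\in g\text{ light}}s_e^2\le\Big(3k+\frac{2T}\delta\Big)\frac{\kappa\sigma}{\alpha}L_g^2\le\frac\delta2L_g^2. \tag{8}$$

*Step 3: A convex program for each block.* Consider an *episode* of $T$ slots. Each heavy link has an episode age $a_e$, which starts at $1$ and then evolves as an ordinary age. An action selects a member of $\mathcal B$ within the block. In each selected cell, it either activates a heavy link or *grants* the slot to the light links.

Let $z$ list the probabilities of all (age vector, action) pairs at each step of the episode. The achievable $z$ form a polytope, given by the linear flow equations of this finite decision process. Each $z$ is realized by choosing actions with their conditional probabilities given the step and the age vector.

Let $\bar a_e(z)$ be the expected episode age, averaged over the steps. Let $y_g(z)$ be the expected fraction of slots granted in cell $g$. Both are linear in $z$. Minimize the convex function

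$$\Phi(z)=\sum_{e\text{ heavy}}w_e\bar a_e(z)+\sum_{g\text{ with light links}}\frac{L_g^2}{2y_g(z)} .$$

A block has at most $\nu M^2/\sigma$ heavy links. The size of the program is thus bounded in terms of $\delta$, $\nu$ and $\gamma_{\min}$. Solve it, in polynomial time, to additive error $\delta\sum_gS_g^2$, with the sum taken over the block.

The minima of these programs sum to at most $A^{\mathrm{ave}*}$. To see this, run any policy for $N$ episodes and choose one uniformly, recording each activation of a light link as a grant. This gives a feasible $z$ in every block. Let $N\to\infty$ along a subsequence on which these vectors and all activation frequencies converge. True ages dominate episode ages. By Lemma 1 and Cauchy–Schwarz, the light links of $g$ cost at least $\sum s_e^2/(2f_e)\ge L_g^2/(2y_g)$. The computed solutions therefore satisfy

$$\sum_{\text{blocks}}\Phi(z)\le A^{\mathrm{ave}*}+\delta Q. \tag{9}$$

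*Step 4: The main slots.* In this step, time counts main slots only. Each block runs independent episodes according to its $z$, beginning at a time uniform on $\{1,\dots,T\}$. In cell $g$, the light links run $\pi_F$ with a single all-ones row and $f_e=s_e/L_g$, taking one step per grant. The grants do not depend on the outcomes of the light links. The union of the blocks' activations is feasible by Definition 2.

Fix a time $n>T$. Its position in its episode is uniform, so $\mathbb E[a_e]=\bar a_e$ for a heavy link. Let $F_e$ be the event that this link has had no delivery so far in the episode. Outside $F_e$, its age equals $a_e$. On $F_e$, the variable $a_e$ equals the position. Markov's inequality gives

$$\mathbf P[F_e]\le\frac{\tau/\delta}T+\mathbf P[a_e>\tau/\delta]\le\alpha+\frac{\delta\bar a_e}\tau. \tag{10}$$

For a light link of $g$, write $y=y_g$. Let $a$ be its age in main slots, and $a'$ its age in grants. Conditionally on the grants, (3) bounds the mean of $a'$.

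Let $X_1,X_2,\dots$ count the grants in the completed episodes, most recent first, and extend this to an infinite i.i.d. sequence. Each $X_l$ lies in $[0,T]$ and has mean $yT$. If exactly $h$ complete episodes have passed since the last delivery, then $a\le(h+2)T$ and $a'\ge X_1+\dots+X_h$. Hence

$$a\le2T+\frac{1+\delta}y\,a'+\sup_{h\ge0}\sum_{l\le h}\Big(T-\frac{1+\delta}yX_l\Big).$$

Kingman's bound [16] states that a random walk with i.i.d. steps of mean $-b<0$ and variance $v$ has expected supremum at most $v/(2b)$. Here $b=\delta T$ and $v\le2T^2/y$. It follows that

$$\mathbb E[a]\le\frac{(1+\delta)\,\mathbb E[a']+2T/\delta}y .$$

By (3), (8) and $w_e\le s_e^2$, the expected weighted age of the light links of $g$, in main slots, is at most

$$\big((1+\delta)(1+10\delta)+\delta\big)\frac{L_g^2}{2y_g}. \tag{11}$$

*Step 5: Returning to real time.* For $t>r$, let $u(t)\in\{1,\dots,r\}$ be the distance back to the last reserve slot before $t$. An age of $a$ main slots spans at most $1+a/(r-1)$ reserve slots, and spans none unless $a\ge u(t)$. The real age is therefore at most

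$$a\Big(\frac1{1-\delta}+\frac1{u(t)}\Big).$$

The factor in parentheses is deterministic, and its time average is $1+O(\delta\ln r)$.

Use this bound for the light links, and for each heavy link outside $F_e$. On $F_e$, use $\hat A_e(t)$, which is independent of $F_e$. By (7) and (10), this adds at most $\alpha\tau_e+\delta\bar a_e$ to the expected age. The discarded links contribute at most $3\delta Q$. With (9) and (11), we obtain

$$A^{\mathrm{ave}}(\pi)\le\big(1+O(\delta\ln r)\big)\sum_{\text{blocks}}\Phi(z)+4\delta Q\le\Big(1+O\Big(\frac{\ln r}r\Big)\Big)A^{\mathrm{ave}*}.$$

The implied constants are absolute. Choosing $r$ large enough in terms of $\epsilon$ completes the proof. ∎
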